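\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\be}{be}
\newcommand{\Ph}{\widehat P}
\newcommand{\At}{\tilde A}
\newcommand{\mhat}{\widehat m}
\newcommand{\xhat}{\widehat x}
\newcommand{\dhat}{\widehat d}
\newcommand{\yhat}{\widehat y}
\newcommand{\zhat}{\widehat z}
\newcommand{\rhat}{\widehat r}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\title{A Short Error Analysis of Mixed Precision Iterative Refinement
with Sparse Approximate Inverse Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carson and Khan gave conditions under which a sparse approximate inverse can be
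computed in low precision and used as the preconditioner in five-precision
GMRES-based iterative refinement. Their argument depends on the backward
stability of modified Gram--Schmidt GMRES, whose existing proofs are long.

We give a short proof that uses only textbook error bounds for matrix-vector
products and QR factorization. It includes a one-page proof that modified
Gram--Schmidt GMRES with inexact products is backward stable for numerically
nonsingular matrices. The error bounds are at least as strong as the original
ones, up to absolute constants. Two qualifications to the original rule for
choosing the tolerance $\varepsilon$ are needed, as we show by examples. The
condition number $\cond_2(A^T)$ must be replaced by $\cond_2(A)$. Also, the
original estimate for the condition number of the preconditioned matrix, which
we prove for $\varepsilon\le 1/(4\sqrt n)$, is in general a hypothesis.
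\end{abstract}

\section{Introduction}

Let $A$ be a nonsingular real matrix of order $n$, and suppose that we wish to
solve $Ax=b$, $b\neq0$, doing much of the work in low precision. Iterative
refinement does this by solving for a sequence of corrections, each of which
needs only a few correct digits. Its error analysis goes back to Wilkinson
\cite{W}. Carson and Higham proposed computing the corrections by GMRES
preconditioned with LU factors \cite{CH17} and analyzed refinement in three
precisions \cite{CH18}. Amestoy et al.\ \cite{A5} added two further precisions
inside GMRES.

Carson and Khan \cite{CK} replaced the LU factors by a sparse approximate
inverse (SPAI) $\Ph$, built in precision $u_f$ with tolerance $\varepsilon$, and
called the method SPAI-GMRES-IR. Their main result, developed in
\cite[Section~3]{CK}, has three parts. First, if $u_f$ is small enough, the
construction meets its tolerance and $\At=\Ph A$ satisfies
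$\|I-\At\|_\infty\le 2n\varepsilon$. Second, GMRES in precision $u_g$, with
products in precision $u_p$, reaches at some iteration $k\le n$ a backward error
of order
\begin{equation}\label{old}
 n^3k^{1/2}\bigl(u_g+u_p\kappa_\infty(A)\bigr).
\end{equation}
Third, the refinement converges when \eqref{old} times $\kappa_\infty(\At)$ is
small. They insert the estimate
\begin{equation}\label{est}
 \kappa_\infty(\At)\lesssim(1+2n\varepsilon)^2,
\end{equation}
which they point out is not a rigorous bound. When $u_g$ and $u_p$ equal the
working precision $u$, this leads to the rule
\begin{equation}\label{rule}
 u_f\cond_2(A^T)\lesssim\varepsilon\lesssim u^{-1/2}\kappa_\infty(A)^{-1/2}.
\end{equation}

The difficulty lies in the second part. It is obtained from
\cite[Theorem~3.1]{A5}, which in turn adapts the twenty-page analysis of
modified Gram--Schmidt GMRES (MGS-GMRES) by Paige, Rozlo\v zn\'ik, and
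Strako\v s \cite{PRS}.

In this work we prove all three parts directly, quoting no result on GMRES, SPAI,
or iterative refinement. The simplification comes from one observation. The
Hessenberg matrix $H$ in GMRES has just one more row than it has columns, so its
range and the least squares residual $s$ together span the whole space. The
matrix $U$ that measures loss of orthogonality nearly annihilates $H$, and $Us$
is at the level of roundoff. Thus $U$ can be large only if $s$ is already tiny.

We obtain \eqref{old} with $n^3$ in place of $n^3k^{1/2}$ and with the smaller
$\cond_\infty(A)$ in place of $\kappa_\infty(A)$. We do not need the assumption
$\kappa_\infty(\Ph)\approx\kappa_\infty(A)$ made in \cite{CK}. Read as an
unconditional statement, however, \eqref{rule} is false. We prove it with
$\cond_2(A)$ on the left, with explicit powers of $n$, and under \eqref{est},
which holds automatically when $\varepsilon\le1/(4\sqrt n)$.

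Section~\ref{sec:back} describes the algorithms and earlier work.
Section~\ref{sec:an} contains the theorem and its proof. Section~\ref{sec:ex}
gives the two counterexamples to \eqref{rule}, and Section~\ref{sec:con}
concludes.

\section{Background and related work}\label{sec:back}

\subsection{Notation}

We use the condition numbers
\[
 \kappa_p(A)=\|A^{-1}\|_p\|A\|_p,\quad
 \cond_p(A)=\bigl\||A^{-1}||A|\bigr\|_p,\quad
 \cond_p(A,x)=\frac{\bigl\||A^{-1}||A||x|\bigr\|_p}{\|x\|_p},
\]
where absolute values are taken entrywise. An omitted subscript on a norm or
condition number means $p=\infty$. Each row of $A$ has at most $q$ nonzeros, and
$e_j$ is the $j$th unit vector.

The symbol $O(t)$ denotes a scalar, vector, or matrix of $2$-norm at most $Ct$,
where $C$ is an absolute constant. A hypothesis $s\ll t$ means that $s\le ct$ for
a sufficiently small absolute constant $c>0$. These symbols hide no dependence on
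$n$, and no higher order terms are discarded.

We assume the standard model of floating point arithmetic, without overflow or
underflow, and identify a precision with its unit roundoff. We quote two facts,
stated here for a generic precision $u$.
\begin{itemize}
\item[(F1)] \cite[Sections 3.1 and 3.5]{H}. Let $mu\ll1$. If $X$ has at most $m$
nonzeros per row, then $|\fl(Xv)-Xv|\le O(mu)|X||v|$. The $2$-norm of an
$m$-vector is computed with relative error $O(mu)$.
\item[(F2)] \cite[Theorems 8.5, 19.4, 19.10, and 20.3]{H}. Let
$\min_y\|g-Xy\|_2$, where $X$ has $m$ rows and at most $m$ columns, be solved by
QR factorization and back substitution. Put $\theta=m^2u$ for Householder QR and
$\theta=mu$ for Givens QR, and let $\theta\ll1$. Call a perturbation
\emph{admissible} if it changes each column by a relative amount $O(\theta)$ in
the $2$-norm. The computed triangular factor is exact for an admissible
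perturbation of $X$. If it has no zero pivot, the computed solution exactly solves
a full rank least squares problem obtained by an admissible perturbation of
$[g,X]$.
\end{itemize}
Both facts remain true if the data are first rounded to precision $u$. By (F2),
no zero pivot occurs if $X$ has full column rank under every admissible
perturbation.

\subsection{Sparse approximate inverse preconditioners}\label{sec:spai}

The left preconditioner is $\Ph=[\mhat_1,\dots,\mhat_n]^T$, where the $\mhat_j$
come from the algorithm of Grote and Huckle \cite{GH} applied to $A^T$ in
precision $u_f$. For each $j$, it starts from any nonempty index set $\cJ$ and
repeats the following.
\begin{enumerate}
\item Let $\cI$ consist of $j$ and the indices of the nonzero rows of
$A^T(:,\cJ)$. Minimize $\|e_j-A^Tm\|_2$ over vectors $m$ supported on $\cJ$, using
Householder QR of $\bar A=A^T(\cI,\cJ)$.
\item If the computed residual norm is at most $\varepsilon$, accept $m$ and stop.
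\item Otherwise add to $\cJ$ at least one \emph{candidate}, that is, an index
$l\notin\cJ$ with $A^T(\cI,l)\ne0$. If there is none, stop with failure.
\end{enumerate}
We write $\mhat_j$ for the last vector computed. As in the analysis of \cite{CK},
the fill is not capped, and the test applies to the whole residual $e_j-A^Tm$,
which is why we put $j$ in $\cI$. The rule for choosing among the candidates plays
no role.

\subsection{Mixed precision iterative refinement}\label{sec:ir}

The data and the iterates are stored in the working precision $u$, and as usual
$u_r\le u\le u_g$. Starting from $\xhat_0=\fl(\Ph b)$, step $i$ of SPAI-GMRES-IR is
as follows.
\begin{enumerate}
\item Evaluate $r_i=b-A\xhat_i$ in precision $u_r$ and round it to precision $u$,
giving $\rhat_i$.
\item Apply MGS-GMRES in precision $u_g$, with zero initial guess, to
$\At d_i=z_i$, where $z_i=\Ph\rhat_i$. Products with $A$ and $\Ph$ are formed in
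precision $u_p$. Call the result $\dhat_i$. A zero right-hand side gives
$\dhat_i=0$.
\item Set $\xhat_{i+1}=\fl(\xhat_i+\dhat_i)$ in precision $u$.
\end{enumerate}
As in the analysis of \cite{CK}, the GMRES tolerance $\tau$ refers to the backward
error
\[
 \be(\dhat_i)=\frac{\|z_i-\At\dhat_i\|}{\|\At\|\|\dhat_i\|+\|z_i\|}.
\]

For a general system $Bd=z$, MGS-GMRES builds the $j$th basis vector from $w_0=z$
if $j=1$, and from $w_0=Bv_{j-1}$ otherwise, by
\begin{equation}\label{mgs}
 r_{ij}=v_i^Tw_{i-1},\quad w_i=w_{i-1}-r_{ij}v_i\quad(1\le i<j),\qquad
 r_{jj}=\|w_{j-1}\|_2,\quad v_j=w_{j-1}/r_{jj}.
\end{equation}
Let $V_j=[v_1,\dots,v_j]$, and let $R=(r_{ij})$ be upper triangular of order
$k+1$. The $k$th iterate is $V_ky$, where $y$ minimizes
$\bigl\|R\bigl[\begin{smallmatrix}1\\-y\end{smallmatrix}\bigr]\bigr\|_2$ and is
found by Givens QR. If $r_{jj}=0$, the process ends with iterate $j-1$. In that
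case we define $v_j=v_1$, which affects no iterate.

\subsection{Related work}

Greenbaum, Rozlo\v zn\'ik, and Strako\v s \cite{GRS} showed that the MGS-GMRES
basis loses linear independence only after the residual has become small. Paige
and Strako\v s \cite{PS} studied the inverse relation between loss of
orthogonality and backward error. The proof of backward stability in \cite{PRS}
uses the equivalence of MGS with Householder QR of an augmented matrix \cite{BP}.
It also uses bounds from scaled total least squares, which compare a least squares
residual with the smallest singular value of a suitably scaled matrix.

Buttari, Higham, Mary, and Vieubl\'e \cite{BHMV} organized this type of analysis
into a modular framework, which Carson and Ma \cite{CM} refined. These frameworks
cover many more variants of GMRES than we do. They still pass through singular
values of the scaled matrix. Khan and Carson \cite{KC} extended \cite{CK} to
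adaptive precision, again by way of \cite[Theorem~3.1]{A5}. The recent survey
\cite{C26} restates the lower constraint in \eqref{rule} as a heuristic.

The argument closest to ours is that of Gratton, Simon, Titley-Peloquin, and Toint
\cite{GSTT}, who treat inexact inner and matrix-vector products with the other
operations exact. Like them, we use Bj\"orck's relation \cite{B} between $R$ and
the strictly upper triangular part of $V^TV$, and we compare the norm of that part
with $1/4$. They then invoke the scaled total least squares bound. Examining the
first iteration at which the basis deteriorates is an idea from \cite{GRS,PRS},
and our treatment of the outer iteration is the standard one \cite{CH18}. What we
add is the use of the identity \eqref{split} below. It bounds the residual directly
in terms of the computed solution, so that no augmented matrix, total least
squares bound, or least squares perturbation theory is required.

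\section{Analysis of SPAI-based iterative refinement}\label{sec:an}

Our aim is the following theorem, whose parts correspond to the three parts of the
result in \cite{CK}.

\begin{theorem}\label{main}
Let SPAI-GMRES-IR be applied to $Ax=b$ as described in Section~\ref{sec:back}.
\begin{itemize}
\item[(a)] If
\begin{equation}\label{apriori}
 n^{5/2}u_f\cond_2(A)\ll\min(\varepsilon,1),
\end{equation}
then the construction meets no zero pivot, every $\mhat_j$ is accepted, and
\begin{equation}\label{quality}
 \|e_j-A^T\mhat_j\|_2\le2\varepsilon,\qquad
 \|I-\At\|_F\le2\sqrt n\,\varepsilon,\qquad
 \|I-\At\|_\infty\le2\sqrt n\,\varepsilon.
\end{equation}
For a run with no zero pivot and with $n^2u_f\ll1$, \eqref{apriori} may be replaced
by
\begin{equation}\label{apost}
 n^{5/2}u_f\bigl\||e_j|+|A^T||\mhat_j|\bigr\|_2\ll\varepsilon
 \quad\text{for all }j.
\end{equation}
\item[(b)] Put $\omega=n^3(u_g+u_p\cond(A))$. If $\At$ is nonsingular and
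$\omega\kappa(\At)\ll1$, then in each step with $\rhat_i\ne0$, GMRES produces
within $n$ iterations an iterate with
\[
 \be(\dhat_i)=O(\omega),\qquad
 \|\dhat_i-d_i\|\le O(\omega\kappa(\At))\|d_i\|.
\]
\item[(c)] Let $\At$ be nonsingular, and let each of these solves be stopped at an
iterate with $\be(\dhat_i)\le\tau$. If
$\phi=\tau\kappa(\At)+(u+qu_r)\cond(A)\ll1$, then
\begin{equation}\label{fwd}
 \|x-\xhat_{i+1}\|\le O(\phi)\|x-\xhat_i\|+O\bigl(qu_r\cond(A,x)+u\bigr)\|x\|,
\end{equation}
so the relative forward error falls geometrically to $O(qu_r\cond(A,x)+u)$. If in
addition $u_r\le u^2$ or $\psi=\tau\|\At\|\|\Ph^{-1}\|\|A^{-1}\|\ll1$, then for all
large $i$
\begin{equation}\label{bwd}
 \|b-A\xhat_i\|\le O(qu)\bigl(\|b\|+\|A\|\|\xhat_i\|\bigr).
\end{equation}
\end{itemize}
\end{theorem}

Condition \eqref{apost} is \cite[Eqn.~(3.4)]{CK} with a smaller power of $n$. When
$\|\Ph^{-1}\|\approx\|A\|$, the condition on $\psi$ reads
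$\tau\|\At\|\kappa(A)\ll1$, which is the backward error constraint that \cite{CK}
carries over from \cite{A5}. We begin with the preconditioner.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
The columns of $\bar A$ contain all the nonzeros of the corresponding columns of
$A^T$. Identify vectors supported on $\cJ$ with their restrictions. For such a
vector $m$ and an admissible perturbation $\Delta\bar A$,
\begin{equation}\label{pert}
 \|\Delta\bar A\,m\|_2\le O(n^2u_f)\bigl\||A^T||m|\bigr\|_1
 \le O(n^{5/2}u_f)\bigl\||A^T||m|\bigr\|_2 .
\end{equation}
Put $K=\cond_2(A)=\bigl\||A^T||A^{-T}|\bigr\|_2\ge1$. Since
$|m|\le|A^{-T}||A^Tm|$,
\begin{equation}\label{skeel}
 \bigl\||A^T||m|\bigr\|_2\le K\|A^Tm\|_2 .
\end{equation}
Under \eqref{apriori} these give $\|\Delta\bar A\,m\|_2<\|\bar Am\|_2$ for
$m\neq0$, so there is no zero pivot.

Let $\rho=\|e_j-A^T\mhat_j\|_2$, let $\widehat\rho$ be its computed value, and let
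$t=\bigl\||e_j|+|A^T||\mhat_j|\bigr\|_2$. Take $\delta=Cn^{5/2}u_f$ with $C$ a large
enough absolute constant. By (F1), $|\widehat\rho-\rho|\le\delta t$. If no candidate
remains, then $\bar A$ contains all the nonzeros of the rows $\cI$ and of the
columns $\cJ$ of the nonsingular matrix $A^T$, so it is square. The perturbed
problem in (F2) then has zero residual, and \eqref{pert} gives $\rho\le\delta t$.

Thus $\rho\le\varepsilon+\delta t$ however the loop ends, and failure requires
$\varepsilon<\widehat\rho\le2\delta t$. So $\mhat_j$ is accepted and
$\rho\le2\varepsilon$ whenever $2\delta t\le\varepsilon$, which is \eqref{apost}.
If instead \eqref{apriori} holds, we may take $12\delta K\le\min(\varepsilon,1)$.
By \eqref{skeel},
\[
 t\le1+K(1+\rho)\le K(2+\varepsilon+\delta t),
\]
so $t\le2K(2+\varepsilon)$ and again $2\delta t\le\varepsilon$. The matrix bounds
follow because the rows of $I-\At$ are the vectors $(e_j-A^T\mhat_j)^T$.
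\end{proof}

\subsection{Backward stability of MGS-GMRES}

We next prove the stability result on which the rest depends.

\begin{lemma}\label{gmres}
Let $B\in\mathbb R^{n\times n}$ be nonsingular, $z\ne0$, and $\nu\ge\|B\|_2$. Apply
MGS-GMRES to $Bd=z$ in precision $u_g$, with products satisfying
$\|\fl(Bv)-Bv\|_2\le\xi\nu\|v\|_2$. Put $\eta=n^2u_g+n^{1/2}\xi$. If
$\eta\nu\|B^{-1}\|_2\ll1$, then for some $k\le n$ the computed $k$th iterate
satisfies
\[
 \|z-B\dhat\|_2\le O(\eta)\bigl(\|z\|_2+\nu\|\dhat\|_2\bigr).
\]
\end{lemma}

\begin{proof}
All the error bounds we use are invariant under scaling of $z$ and of $B$, so let
$\|z\|_2=\nu=1$. The hypothesis implies $\eta\ll1$. The symbols in \eqref{mgs} now
denote computed quantities.

\emph{The choice of $k$.} Let $U_j$ be the strictly upper triangular part of
$V_j^TV_j$. Since $v_i^Tv_i=1+O(nu_g)$,
\[
 V_j^TV_j=I+U_j+U_j^T+O(nu_g).
\]
As long as $\|U_j\|_2\le1/4$, the eigenvalues of $V_j^TV_j$ lie in $[1/4,4]$. The
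columns of $V_j$ are then independent, so $j\le n$ and the process has not ended.
Hence there is a first $k$ with $\|U_{k+1}\|_2>1/4$, and $1\le k\le n$. Write
$U=U_{k+1}$ and $V=V_{k+1}$. The singular values of $V_k$ lie in $[1/2,2]$. Only
one vector has been appended, so $V=O(1)$ and $U=O(1)$.

\emph{Two relations for $R$.} Fix $j\le k+1$ and put $w_j=0$. For $i<j$, (F1) gives
$r_{ij}=v_i^Tw_{i-1}+O(nu_g)\|w_{i-1}\|_2$. As $\|I-v_iv_i^T\|_2\le1$, it follows
that $\|w_i\|_2\le(1+O(nu_g))\|w_{i-1}\|_2$. So all $w_i$ and $r_{ij}$ are $O(1)$,
and
\[
 w_i=w_{i-1}-r_{ij}v_i+O(u_g),\qquad v_i^Tw_i=O(nu_g)\qquad(1\le i\le j).
\]
Summing the first relation gives
\[
 w_i=\sum_{l=i+1}^{j}r_{lj}v_l+O(ku_g)\qquad(0\le i<j).
\]
For $i=0$, this says that column $j$ of $[z,BV_k]-VR$ is $O(ku_g+\xi)$. For
$i\ge1$, multiplying by $v_i^T$ shows that $(UR)_{ij}=O(nu_g)$. The other entries
of $UR$ are zero. Therefore
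\begin{equation}\label{two}
 VR=[z,BV_k]+O(\eta),\qquad UR=O(\eta).
\end{equation}

\emph{The least squares problem.} An admissible perturbation of $R$ has size
$\Delta R=O(k^2u_g)=O(\eta)$, so \eqref{two} also holds with $R$ replaced by
$R+\Delta R=[g,H]$. In particular, for every $y$,
\[
 \|VHy\|_2\ge\|BV_ky\|_2-O(\eta)\|y\|_2\ge\frac{\|y\|_2}{4\|B^{-1}\|_2}.
\]
Thus $H$ has rank $k$, and its pseudoinverse satisfies $H^+=O(\|B^{-1}\|_2)$. By
(F2) there is no zero pivot, and we can choose $\Delta R$ so that the computed
$\yhat$ minimizes $\|g-Hy\|_2$ exactly. Put $s=g-H\yhat$ and $\ell=1+\|\yhat\|_2$.
By \eqref{two}, $UH=O(\eta)$ and $Us=O(\eta\ell)$.

If $s\ne0$, it spans the orthogonal complement of the range of the $(k+1)\times k$
matrix $H$, so
\begin{equation}\label{split}
 I=HH^++\frac{ss^T}{\|s\|_2^2}.
\end{equation}
Multiplying on the left by $U$, we obtain
\[
 \frac14<\|U\|_2\le O\bigl(\eta\|B^{-1}\|_2\bigr)+\frac{O(\eta\ell)}{\|s\|_2}.
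\]
The first term on the right is at most $1/8$ by hypothesis. Hence $s=O(\eta\ell)$,
and this is also true if $s=0$.

\emph{The iterate.} By (F1), $\dhat=V_k\yhat+O(k^{3/2}u_g)\|\yhat\|_2$, so
$\|\yhat\|_2\le4\|\dhat\|_2$. The first relation in \eqref{two} now gives
\[
 z-B\dhat=Vs+O(\eta\ell)=O(\eta)\bigl(1+\|\dhat\|_2\bigr).\qedhere
\]
\end{proof}

Once $k$ is chosen, the proof uses only that $\eta\ge knu_g+k^{1/2}\xi$. With
$\nu=\|B\|_F$, it therefore gives the bound of \cite[Theorem~3.1]{A5} under the
nonsingularity condition of that theorem, up to absolute constants.

\subsection{GMRES-based iterative refinement with SPAI}

To apply the lemma we need the error in the preconditioned products. Since
$\Ph=\At A^{-1}$,
\begin{equation}\label{PA}
 \bigl\||\Ph||A|\bigr\|\le\bigl\||\At||A^{-1}||A|\bigr\|\le\|\At\|\cond(A).
\end{equation}
This takes the place of any assumption on $\kappa(\Ph)$.

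\begin{proof}[Proof of Theorem~\ref{main}(b)]
We omit the index $i$. Let $\zhat=\fl(\Ph\rhat)$. By (F1), \eqref{PA}, and
$|\rhat|\le|A||d|$,
\[
 \|\fl(\Ph\fl(Av))-\At v\|\le\xi\|\At\|\|v\|,\qquad
 \|\zhat-z\|\le\xi\|\At\|\|d\|,
\]
with $\xi=O(u_g+nu_p\cond(A))$. The term $u_g$ accounts for rounding the results to
precision $u_g$. As $\xi\kappa(\At)<1$, we have $\zhat\ne0$.

Apply Lemma~\ref{gmres} to $\At$ and $\zhat$ with $\nu=\sqrt n\|\At\|$. Its
hypothesis holds because $n\eta=O(\omega)$ and $\nu\|\At^{-1}\|_2\le n\kappa(\At)$.
Returning to the infinity norm and adding $\|\zhat-z\|$, we get
\[
 \|z-\At\dhat\|\le O(\omega)\|\At\|\bigl(\|d\|+\|\dhat\|\bigr),
 \quad\text{hence}\quad
 \|d-\dhat\|\le O(\omega\kappa(\At))\bigl(\|d\|+\|\dhat\|\bigr).
\]
By the second inequality, $\|d\|$ and $\|\dhat\|$ differ by at most a factor of
$2$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
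Let $f_i=z_i-\At\dhat_i$, so that $d_i-\dhat_i=\At^{-1}f_i$. The stopping criterion
gives $\|f_i\|\le2\tau\|\At\|\|d_i\|+\tau\kappa(\At)\|f_i\|$, and so
\begin{equation}\label{f}
 \|f_i\|\le4\tau\|\At\|\|d_i\|.
\end{equation}
Write $\rhat_i=r_i+\Delta r$ and $\xhat_{i+1}=\xhat_i+\dhat_i+\Delta x$, where
\[
 |\Delta r|\le u|r_i|+O(qu_r)\bigl(|b|+|A||\xhat_i|\bigr),\qquad
 |\Delta x|\le u|\xhat_{i+1}|.
\]
Then $d_i=(x-\xhat_i)+A^{-1}\Delta r$, and
\begin{equation}\label{step}
 x-\xhat_{i+1}=\At^{-1}f_i-A^{-1}\Delta r-\Delta x .
\end{equation}
By \eqref{f}, $|r_i|\le|A||x-\xhat_i|$, and $|b|\le|A||x|$, the three terms satisfy
\begin{align*}
 \|\At^{-1}f_i\|&\le4\tau\kappa(\At)\bigl(\|x-\xhat_i\|+\|A^{-1}\Delta r\|\bigr),\\
 \|A^{-1}\Delta r\|&\le O(u+qu_r)\cond(A)\|x-\xhat_i\|+O(qu_r)\cond(A,x)\|x\|,\\
 \|\Delta x\|&\le u\|x\|+u\|x-\xhat_{i+1}\|.
\end{align*}
Adding them proves \eqref{fwd}.

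The limiting relative error is $O(\phi)$, so for large $i$ the norms $\|\xhat_i\|$
and $\|x\|$ differ by at most a factor of $2$. If $u_r\le u^2$, the limiting error
is $O(qu)$, and \eqref{bwd} follows from $\|r_i\|\le\|A\|\|x-\xhat_i\|$. If
$\psi\ll1$, multiply \eqref{step} by $A$ to get
$r_{i+1}=\Ph^{-1}f_i-\Delta r-A\Delta x$. By \eqref{f},
$\|\Ph^{-1}f_i\|\le4\psi\|\rhat_i\|$. For large $i$ we therefore have
\[
 \|r_{i+1}\|\le O(\psi+u)\|r_i\|+O(qu)\|A\|\|x\|,
\]
which gives \eqref{bwd}.
\end{proof}

The term $u\cond(A)$ in $\phi$ comes from bounding $u\||A^{-1}||r_i|\|$. As in
\cite{CH18}, it can be replaced in \eqref{fwd} by $u\min(\cond(A),\kappa(A)\mu_i)$,
where $\mu_i=\|r_i\|/(\|A\|\|x-\xhat_i\|)$.

We finish with the rigorous form of the rule \eqref{rule}.

\begin{corollary}\label{cor}
Let $u=u_g=u_p$ and $\tau=C\omega$, where $C$ is the constant in the backward error
bound of Theorem~\ref{main}(b). Suppose that \eqref{apriori} holds and that
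\begin{equation}\label{upper}
 n^3u\cond(A)(1+2n\varepsilon)^2\ll1.
\end{equation}
If $\varepsilon>1/(4\sqrt n)$, assume also \eqref{est}, in the form
$\kappa(\At)=O((1+2n\varepsilon)^2)$. Then the SPAI construction succeeds, each
GMRES solve meets its tolerance within $n$ iterations, and the relative forward
error falls geometrically to $O(qu_r\cond(A,x)+u)$. If $u_r\le u^2$, the forward
and backward errors both reach $O(u)$.

For $u\le u_f$ and $\varepsilon\le1$, both \eqref{apriori} and \eqref{upper} follow
from
\[
 n^{7/2}u_f\cond_2(A)\ll\varepsilon\ll n^{-5/2}u^{-1/2}\kappa_\infty(A)^{-1/2}.
\]
\end{corollary}

\begin{proof}
Part (a) of the theorem applies. If $\varepsilon\le1/(4\sqrt n)$, then
$\|I-\At\|\le1/2$ by \eqref{quality}, so $\kappa(\At)\le3$. In either case
\eqref{upper} makes $\omega\kappa(\At)$, $\phi$, and $qu\cond(A)$ small, and parts
(b) and (c) give the conclusions. For the last statement, the left side of
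\eqref{upper} is at most $2n^{7/2}u_f\cond_2(A)+8n^5u\kappa(A)\varepsilon^2$.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples are not part of the proof. They show why
Corollary~\ref{cor} has to differ from \eqref{rule}.

\subsection{The transpose in the lower constraint}

Take binary arithmetic with $p\ge2$ digits, so that $u_f=2^{-p}$, and the exactly
representable matrix
\[
 A^T=\begin{bmatrix}3&0\\ \sigma(1-u_f)&-\sigma\end{bmatrix},\quad
 \sigma=\frac4{u_f},\qquad\text{for which}\quad
 |A^{-T}||A^T|=\begin{bmatrix}1&0\\2(1-u_f)&1\end{bmatrix}.
\]
Thus $\cond_2(A^T)<3$. Suppose that a floating point vector $m=(\alpha,\beta)^T$
has $\|e_1-A^Tm\|_2<1/4$. Then $1/4<\alpha<5/12$, and the floating point number
preceding $\alpha$ is $\alpha-u_f/2$. The number $(1-u_f)\alpha$ lies between these
two, at a distance greater than $u_f/12$ from each. The second component of the
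residual therefore exceeds $\sigma u_f/12=1/3$ in modulus, a contradiction.

Hence every $\Ph$ stored in precision $u_f$ has $\|I-\Ph A\|_\infty\ge1/4$. For
fixed $\varepsilon<1/16$ this exceeds $2n\varepsilon$, although
$u_f\cond_2(A^T)/\varepsilon\to0$ as $p\to\infty$.

\subsection{The condition number of the preconditioned matrix}

Let $n>1$ be a power of $4$, and let $A$ be a Hadamard matrix divided by $\sqrt n$.
Then $A$ is orthogonal and exactly representable. Start every column from
$\cJ=\{1,\dots,n-1\}$. The exact least squares residual is the projection of $e_j$
on the last column of $A^T$, and it has norm $1/\sqrt n$.

For any $\varepsilon>1/\sqrt n$ and small enough $u_f$, every column is therefore
accepted at once, and $\Ph e_n=0$. If $b=e_n$, then $\xhat_0$ and all the
corrections are zero, so the refinement makes no progress. Yet \eqref{rule},
\eqref{apriori}, and \eqref{upper} hold with any desired margin once the precisions
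are high enough. For general initial patterns, the threshold $1/(4\sqrt n)$ in
Corollary~\ref{cor} is thus within a factor of $4$ of the best possible.

\section{Conclusions and future work}\label{sec:con}

We have derived the error bounds for SPAI-GMRES-IR, for a numerically nonsingular
preconditioned matrix, from two textbook rounding error results. The stability of
MGS-GMRES, which was the long part of the argument, follows from one telescoping
sum and the projector identity \eqref{split}.

Parts (b) and (c) of Theorem~\ref{main} do not depend on how $\Ph$ was built, so
under their hypotheses they apply to any preconditioner stored as an explicit
matrix. The tolerances used in practice are usually larger than $1/\sqrt n$, and
the theorem then gives convergence in terms of the actual value of $\kappa(\At)$.
It would be useful to identify classes of matrices and initial patterns for which
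this value can be bounded in advance.

\end{document}
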